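# A Short Correctness Proof for Interval Filtering of IEEE 754 Arithmetic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagnara, Bagnara, Biselli, Chiari and Gori gave ten algorithms that narrow the intervals of the variables in a floating-point addition, subtraction, multiplication or division. They cover the IEEE 754 binary formats, with signed zeros and infinities, and any nonempty set of the four rounding modes. Their theorems state that all ten are correct and that the direct ones are optimal, and the proofs proceed table by table. We give one short proof for all operations. Once signs are fixed and the operands are suitably ordered, each operation is a monotone map that yields NaN at exactly two corners. One formula then gives every direct bound, and a second one, with its dual, gives every inverse bound. Three details of the published algorithms turn out to be faulty: two lose solutions and one breaks optimality. We give counterexamples and prove the ten theorems with these details, and some misprints, amended.

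## 1 Introduction

A filter for a constraint $x = y \circledcirc z$, where $\circledcirc$ is a floating-point operation, removes values that occur in no solution. Proving that it never removes a solution is laborious, because several case distinctions multiply:

1. there are four operations, each with three variables and two bounds per variable;
2. a bound may be infinite, a signed zero, negative or positive;
3. the rounding mode is only known to lie in some set;
4. rounding has to be inverted in the presence of ties, underflow and overflow.

The treatment of Bagnara et al. [3] covers all these cases with twenty tables of 36 entries each. We show that the cases need not be argued separately. Let us take the points in turn:

1. after a split by signs, all the operations have the same order structure, which is symmetric in the operands;
2. in that structure the exceptional operands are just the two ends of a chain;
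3. for a test $x \succcurlyeq a$, only the two extreme modes of the set matter;
4. such a test compares the exact result with a single threshold, except for the sign of a zero sum.

### 1.1 Related Work

#### 1.1.1 Filtering Algorithms

Michel [12] obtained projections for monotone unary functions by inverting the rounding. Botella, Gotlieb and Michel [5] treated the four operations under round-to-nearest. The extension to sets of modes, with worst-case mode selectors and complete tables, is due to [3]. We take the thresholds and the selectors from these works, and prove again what we need about them. We know of no proof of the general result other than that of [3].

Sharper inverse filters exploit the spacing of floating-point numbers [11, 4]. Optimal ones are known for addition [2, 6], and Andrlon [1] solves multiplication constraints on normal binary numbers. Recent work adds relational reasoning on finite values to interval propagation [10]. These results pursue precision and are not used here.

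#### 1.1.2 Order-Theoretic Ideas

Splitting intervals by sign is standard in interval arithmetic [8]. Reading $\infty-\infty$ as the top or the bottom element, according to the bound being computed, is Moreau's device [14]; the direct tables of [3] make the same choice. Solving a monotone inequality for its extreme solution is residuation; see [7] for the extended reals. Bounding one variable while the others range over their intervals is the idea of box consistency, applied to floating-point numbers in [13].

### 1.2 Contribution

For every binary format of precision at least 2, each of the four operations and every nonempty set of rounding modes, we prove the following.

1. One direct projection is correct and optimal (Theorem 1).
2. One inverse projection is correct for either operand (Theorem 2). As in [3], inverse projections are not claimed to be optimal.
3. The ten algorithms of [3], amended as in Section 5.1, fulfil their contracts (Theorem 3). Without the amendments this statement is false.

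The proofs use only the definition of the operations in the standard [9]. They need no lemma of [3] and no machine enumeration.

### 1.3 Plan of the Paper

Section 2 fixes the notation and Section 3 deals with rounding. Section 4 gives the two projections and their proofs. Section 5 derives the theorems of [3], and Section 6 concludes.

## 2 Preliminaries

**Definition 1 (Floating-point chain).** Fix a binary format with precision $p\ge2$ and maximum exponent $e_{\max}\ge1$. The set $\mathbb F$ of its non-NaN elements is ordered by
$$-\infty\prec-f_{\max}\prec\dots\prec-f_{\min}\prec-0\prec+0\prec f_{\min}\prec\dots\prec f_{\max}\prec+\infty .$$
Intervals refer to this order, whereas $<$ and $\le$ compare numerical values. The *hull* of a set is the least interval containing it. We put $\mathbb F_-=[-\infty,-0]$ and $\mathbb F_+=[+0,+\infty]$.

The neighbours of $a$ in the chain are $a^-$ and $a^+$. As in [3], $\operatorname{pred}$ and $\operatorname{succ}$ are the same maps, except that $\operatorname{pred}(+0)=-f_{\min}$ and $\operatorname{succ}(-0)=f_{\min}$. Every finite element is a multiple of $f_{\min}$, a power of two with $f_{\min}\le1<f_{\max}$.

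The rounding modes are $\downarrow$, $\mathrm n$, $\uparrow$ and $0$ (toward zero), and $S$ is a nonempty set of modes. The operations $\boxplus,\boxminus,\boxdot,\oslash$ carry their mode as a subscript. They are defined as follows [9, §§4.3, 6, 7].

* **(I1)** A nonzero real exact result $t$ is rounded to $[t]_r$. Here $[t]_\downarrow$ is the greatest element $\le t$, and $[t]_\uparrow$ is the least element $\ge t$; a zero takes the sign of $t$. Of these two, $[t]_0$ is the smaller in magnitude and $[t]_{\mathrm n}$ is the nearer to $t$, with ties going to the even one. In measuring distances, $\pm\infty$ counts as $\pm2^{e_{\max}+1}$. Zeros and infinities are even, so parity alternates along each of $\mathbb F_-$ and $\mathbb F_+$.
* **(I2)** We have $y\boxminus_r z=y\boxplus_r(-z)$. The sum of two equal zeros is that zero. Any other sum with exact value zero is $-0$ if $r={\downarrow}$, and $+0$ otherwise.
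* **(I3)** Products and quotients obey the rule of signs. The forms $\infty-\infty$, $0\cdot\infty$, $0/0$ and $\infty/\infty$ give NaN. Every other operation with an infinite operand, and every other product or quotient with a zero operand, gives its limiting value in all modes.

## 3 Rounding Modes and Rounding Thresholds

In this section we fix an operation and two operands whose result is not NaN. We write $t$ for the exact result and $x_r$ for the result in mode $r$.

### 3.1 Sets of Rounding Modes

**Definition 2 (Reduced set of modes).** For an extended real $c$, let $S_c$ be $S$ with the mode $0$ replaced by $\downarrow$ if $c>0$, and by $\uparrow$ otherwise. We order the remaining modes by ${\downarrow}<\mathrm n<{\uparrow}$.

**Lemma 1.** Let $a\in\mathbb F$.

1. The least and the greatest of the $x_r$, for $r\in S$, are given by the modes $\min S_t$ and $\max S_t$.
2. Some $r\in S$ gives $x_r\succcurlyeq a$ if and only if $\max S_a$ does. Some $r\in S$ gives $x_r\prec a$ if and only if $\min S_a$ does.

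*Proof.* By (I1)–(I3), $x_\downarrow\preccurlyeq x_{\mathrm n}\preccurlyeq x_\uparrow$. Moreover, $x_0=x_\downarrow$ if $t>0$, and $x_0=x_\uparrow$ otherwise. This proves (1).

For (2), it suffices that $x_0$ and its replacement agree on the test $x\succcurlyeq a$. If $a>0$, then $x_0$ and $x_\downarrow$ are equal when $t>0$, and both fail when $t\le0$. If $a\le0$, then $x_0$ and $x_\uparrow$ are equal when $t\le0$, and both pass when $t>0$. ∎

### 3.2 Thresholds

**Definition 3 (Threshold).** For $a\ne-\infty$, put
$$\theta_\downarrow(a)=a,\qquad \theta_{\mathrm n}(a)=\tfrac12(a^-+a),\qquad \theta_\uparrow(a)=a^- ,$$
where in the midpoint an infinity counts as in (I1). The threshold is *closed* if $r={\downarrow}$, or if $r=\mathrm n$ and $a$ is even. Otherwise it is *open*.

**Lemma 2.** Let $r\in\{\downarrow,\mathrm n,\uparrow\}$. Let the operands be finite and, for a product or quotient, nonzero.

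1. If $a\notin\{-\infty,+0\}$, then $x_r\succcurlyeq a$ if and only if $t>\theta_r(a)$, or $t=\theta_r(a)$ and the threshold is closed.
2. We have $y\boxplus_r z\succcurlyeq+0$ if and only if $y\succ-z$, or $y=-z$ and $r\ne{\downarrow}$.

*Proof.* In (1) we have $a^-<a$. By (I1) and (I2), the test succeeds in every mode if $t\ge a$, and fails in every mode if $t\le a^-$. For $t$ strictly in between, $\downarrow$ chooses $a^-$, $\uparrow$ chooses $a$, and $\mathrm n$ chooses the nearer one, or the even one at the midpoint.

In (2), $y\succ-z$ means that $t>0$ or $y=z=+0$. Likewise, $y\prec-z$ means that $t<0$ or $y=z=-0$. The case $y=-z$ is the last clause of (I2). ∎

## 4 Propagation for Arithmetic Constraints

### 4.1 Definitions

Let $X,Y,Z$ be intervals. A *result* is a value $y\circledcirc_r z$ with $y\in Y$, $z\in Z$ and $r\in S$. If it equals some $x\in X$, then $(x,y,z)$ is a *solution*. A projection is *correct* if it replaces the interval of one variable by a subinterval that retains the value of that variable in every solution.

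Following [3], the output $X'$ of a direct projection is *optimal* if, for every interval $X''\subsetneq X'$, some result lies outside $X''$. We call $X'$ *tight* if it is contained in the hull of the non-NaN results. Tightness implies optimality, because an interval that contains all results contains their hull. Optimality also holds whenever some result is NaN, since no interval contains a NaN.

### 4.2 Cells

We write the operation as $x=f_r(u,v)$, where $u$ is either operand and $v$ is the other. Their intervals are $U$ and $V$.

**Definition 4 (Cell).** A *cell* consists of three sets $A,B,C$ in which $u,v,x$ range.

* Addition and subtraction have one cell, with $A=B=C=\mathbb F$.
* Multiplication and division have four cells, with $A,B\in\{\mathbb F_-,\mathbb F_+\}$ and $C$ given by the rule of signs.

The set $C$ is ordered by $\preccurlyeq$. The set $A$ is ordered by $\preccurlyeq$ if the exact result increases with $u$ on the cell, and by the reverse order if it decreases. The same applies to $B$ and $v$.

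We write $\sqsubseteq$ for these orders, and $\operatorname{next}$, $\operatorname{prev}$ for the neighbours in them. The least and greatest elements of each chain are $\bot$ and $\top$. The other elements are *inner*.

For example, in the cell of $y\oslash z$ with positive operands, the chain of $z$ runs from $\bot=+\infty$ to $\top=+0$. In every cell, inner operands satisfy the hypothesis of Lemma 2.

**Lemma 3 (Shape of a cell).** In every cell and for every mode $r$:

1. $f_r(\bot,\top)$ and $f_r(\top,\bot)$ are NaN, and all other values lie in $C$;
2. outside these two pairs, an argument $\bot$ gives the value $\bot$, and an argument $\top$ gives the value $\top$;
3. $f_r$ is monotone on the pairs where it is not NaN.

*Proof.* For sums and differences, each operand has one end that forces $x=-\infty$ and one that forces $x=+\infty$. For products and quotients, each operand has one end that forces $|x|=0$ and one that forces $|x|=\infty$. By (I3), a NaN arises exactly when the two operands force opposite ends. The orders were chosen so that $\bot$ forces $\bot$ and $\top$ forces $\top$. This proves (1) and (2).

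By (2), it suffices to prove (3) on inner arguments. Let $a\in C\setminus\{\bot\}$, and note that $a=+0$ is possible only for sums and differences. By Lemma 1(2), applied to $\{r\}$, and Lemma 2, the test $f_r(u,v)\succcurlyeq a$ remains true when $u$ or $v$ increases. As $a$ is arbitrary, $f_r$ is monotone. ∎

### 4.3 Filtering Algorithms

Within a cell we write $U\cap A=[u_0,u_1]$, $V\cap B=[v_0,v_1]$ and $X\cap C=[a,b]$, each in the order of its own chain.

#### 4.3.1 Direct Propagation

Define
$$L=\min_{r\in S}f_r(u_0,v_0),\qquad H=\max_{r\in S}f_r(u_1,v_1),\tag{1}$$
reading a NaN as $\top$ in $L$ and as $\bot$ in $H$. By Lemma 1(1), each bound takes one floating-point operation.

> **Algorithm 1 (Direct projection).**
> *Require:* $x=f_r(u,v)$ with $r\in S$, $x\in X$, $u\in U$, $v\in V$.
> *Ensure:* $X'$ is correct and tight, hence optimal.
> 1. For each cell in which $U\cap A$ and $V\cap B$ are nonempty, compute $X\cap[L,H]$.
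> 2. Let $X'$ be the hull of the union of these sets.

**Theorem 1.** The postcondition of Algorithm 1 holds.

*Proof.* It suffices to show that $[L,H]$ is the hull of the non-NaN results of the cell. If $f_r(u_0,v_0)$ is not NaN, then $L$ is the least such result, by monotonicity. If it is NaN, then $u_0$ or $v_0$ is $\top$. That operand takes no other value, so every non-NaN result equals $\top=L$.

The argument for $H$ is dual. If all results are NaN, then $[L,H]=[\top,\bot]$ is empty. ∎

#### 4.3.2 Inverse Propagation

In a solution that lies in the cell, $u$ belongs to both of the sets
$$P=\{u\in A\mid \exists r\in S,\ v\in[v_0,v_1]: f_r(u,v)\succcurlyeq a\},$$
$$Q=\{u\in A\mid \exists r\in S,\ v\in[v_0,v_1]: f_r(u,v)\preccurlyeq b\}.$$
Here a NaN satisfies no comparison. We compute $\min P$ and $\max Q$ in the order $\sqsubseteq$.

Let $c\in C\setminus\{\bot\}$, let $v$ be inner, and let $r\in\{\downarrow,\mathrm n,\uparrow\}$. Define $\kappa_r(c,v)$ as the least $u\in A$ with $f_r(u,v)\succcurlyeq c$. By Lemma 3(2), it exists and differs from $\bot$. Taking the first case that applies, put
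$$
\lambda=\begin{cases}\bot,& a=\bot\text{ and }v_0\ne\top;\\ \text{unsat.},& v_1=\bot;\\ \operatorname{next}(\bot),& v_1=\top;\\ \kappa_{\max S_a}(a,v_1),&\text{otherwise;}\end{cases}
\qquad
\mu=\begin{cases}\top,& b=\top\text{ and }v_1\ne\bot;\\ \text{unsat.},& v_0=\top;\\ \operatorname{prev}(\top),& v_0=\bot;\\ \operatorname{prev}\kappa_{\min S_{b^+}}(b^+,v_0),&\text{otherwise.}\end{cases}\tag{2}
$$

> **Algorithm 2 (Inverse projection).**
> *Require:* $x=f_r(u,v)$ with $r\in S$, $x\in X$, $u\in U$, $v\in V$.
> *Ensure:* $U'$ is correct.
> 1. For each cell in which $X\cap C$ and $V\cap B$ are nonempty, compute $\lambda$ and $\mu$.
> 2. Unless one of them is unsat., keep the elements $u\in U\cap A$ with $\lambda\sqsubseteq u\sqsubseteq\mu$.
> 3. Let $U'$ be the hull of the elements kept.

**Theorem 2.** In each cell $\lambda=\min P$ and $\mu=\max Q$, where unsat. means that the set is empty. Hence the postcondition of Algorithm 2 holds.

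*Proof.* We use Lemma 3 throughout. If $a=\bot$ and $v_0\ne\top$, then $f_r(\bot,v_0)=\bot$, so $\bot\in P$. Otherwise $\bot\notin P$, because each $f_r(\bot,v)$ is NaN or lies below $a$. Three cases remain.

* If $v_1=\bot$, then $v_0\neq\top$, so $a\ne\bot$. Every value is $\bot$ or NaN, and $P$ is empty.
* If $v_1=\top$, then $f_r(u,v_1)=\top$ for every $u\ne\bot$.
* If $v_1$ is inner, then again $a\ne\bot$, and $f_r(u,v_1)$ is never NaN. By monotonicity, $u\in P$ if and only if $f_r(u,v_1)\succcurlyeq a$ for some $r\in S$. By Lemma 1(2), we may take $r=\max S_a$.

The argument for $Q$ is dual. In its last case, $u\in Q$ if and only if $f_r(u,v_0)\prec b^+$ for $r=\min S_{b^+}$. These are the elements that precede $\kappa_r(b^+,v_0)$. ∎

It remains to give $\kappa$ in closed form. With $\theta=\theta_r(c)$, let $e$ be the value of $u$ for which the exact result is $\theta$:

| $u$ is a | summand | minuend | subtrahend | factor | dividend | divisor |
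|---|---|---|---|---|---|---|
| $e$ | $\theta-v$ | $\theta+v$ | $v-\theta$ | $\theta/v$ | $\theta\cdot v$ | $v/\theta$ |

If $\theta$ is an end of $C$, then $e$ is the same end of $A$, as computed by (I3).

**Proposition 1.**

1. Let $c\ne+0$. If the threshold is closed, $\kappa_r(c,v)$ is the first element of $A$ numerically at or beyond $e$. If it is open, $\kappa_r(c,v)$ is the first element strictly beyond $e$. Here "beyond" refers to the direction of $\sqsubseteq$.
2. Let $c=+0$, and put $w=-v$ for a sum and $w=v$ for a difference. Then $\kappa_r(c,v)$ is $w$ if $r\ne{\downarrow}$, and $\operatorname{next}(w)$ if $r={\downarrow}$.

*Proof.* The exact result is strictly monotone in the real value of $u$. So, for inner $u$, comparing $t$ with $\theta$ amounts to comparing $u$ with $e$, and Lemma 2(1) applies. The criterion also rejects $\bot$ and accepts $\top$, as it should: $\theta=\bot$ occurs only for an open threshold, and $\theta=\top$ only for a closed one. Part (2) is Lemma 2(2). ∎

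In case (1), the last line of each formula in (2) is thus the extreme solution of one of the four inequalities in Table 1.

| condition | exact bound | weaker bound |
|---|---|---|
| $u\ge e$ | $[e]_\uparrow$ | $⟦e⟧_\downarrow$ |
| $u>e$ | $\operatorname{succ}[e]_\downarrow$ | $\operatorname{succ}⟦e⟧_\downarrow$ |
| $u\le e$ | $[e]_\downarrow$ | $⟦e⟧_\uparrow$ |
| $u<e$ | $\operatorname{pred}[e]_\uparrow$ | $\operatorname{pred}⟦e⟧_\uparrow$ |

*Table 1. Rounding the solution. An end of $A$ rounds to itself. For a sum or difference with $e=0$, the exact bounds are $-0$, $f_{\min}$, $+0$ and $-f_{\min}$.*

In the last column, $⟦e⟧_\downarrow\preccurlyeq[e]_\downarrow$ and $⟦e⟧_\uparrow\succcurlyeq[e]_\uparrow$ are arbitrary outward evaluations of a nonzero real $e$. Since $\operatorname{succ}$ and $\operatorname{pred}$ are monotone, these bounds are no tighter than the exact ones. Algorithm 2 therefore stays correct if $e$ is evaluated with outward-rounded machine operations.

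**Example 1.** We redo an example of [3] in single precision: $x=y\oslash z$ with $X=[6,+\infty]$, $Y=[+0,42]$, $S=\{\mathrm n\}$ and unknown $z$. Only the cell with positive operands is met. Since $b=\top$, we have $\mu=\top=+0$. The threshold $\theta_{\mathrm n}(6)=6-2^{-22}$ is closed, so $\lambda=[42/\theta_{\mathrm n}(6)]_\downarrow=7$. Hence $z\in[+0,7]$.

## 5 The Tabulated Algorithms

We now derive the theorems of [3] by identifying its tables with (1) and (2). We use its names for the tables: da, ds, dm, dd for the direct ones, and ia, $\mathrm{is}^f$, $\mathrm{is}^s$, im, $\mathrm{id}^f$, $\mathrm{id}^s$ for the inverse ones. The subscripts $\ell$ and $u$ mark lower and upper bounds. Entry names refer to the late-2021 arXiv text.

### 5.1 Amendments

**(A1) Overflow of a sum under round-to-nearest.** Let $h=2^{e_{\max}-p}$, so that $\theta_{\mathrm n}(+\infty)=f_{\max}+h$ is a closed threshold. Then $h\boxplus_{\mathrm n}f_{\max}=+\infty$. Yet for $X=\{+\infty\}$, $Z=\{f_{\max}\}$ and $S=\{\mathrm n\}$, entry $a_6$ of $\mathrm{ia}_\ell$ gives the lower bound
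$$f_{\max}\boxplus_\uparrow(h\boxminus_\uparrow f_{\max})=f_{\max}-(f_{\max}-2h)=2h .$$
The solution $y=h$ is lost. In single precision the bound is $2^{104}$ and the solution is $2^{103}$.

We replace this doubly rounded expression by the bound of Table 1. We do the same in its five counterparts: $a_7$ of $\mathrm{ia}_u$, $a_6$ of $\mathrm{is}^f_\ell$, $a_9$ of $\mathrm{is}^f_u$, $a_{13}$ of $\mathrm{is}^s_\ell$ and $a_{17}$ of $\mathrm{is}^s_u$.

**(A2) A signed zero in subtraction.** For modes other than $\downarrow$, the entry $\mathrm{is}^f_u(-0,+0)$ is $\operatorname{pred}(+0)=-f_{\min}$. This loses the solution $(-0)\boxminus_{\mathrm n}(+0)=-0$. We replace it by $-0$.

**(A3) Reuse of a rounding mode.** When both operand intervals contain both signs, the direct projection for multiplication selects its modes at one pair of corners and reuses them at the other. Take $X=\mathbb F$, $S=\{0\}$, $c=1+2^{1-p}$, $Y=[-0,c]$ and $Z=[-1,c]$. The corner $(-0,-1)$ selects $\uparrow$, so the upper bound is $[c^2]_\uparrow$. No result is NaN and the greatest result is $[c^2]_\downarrow$, so optimality fails. We select the modes anew at each corner.

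**(A4) Misprints.**

* The guards that choose between two evaluations of $e$ must test whether the exact bound of Table 1 is available. They are misprinted in $a_8$ of $\mathrm{ia}_u$, $a_3^-$ of $\mathrm{im}_\ell$ and $a_8^\pm$ of $\mathrm{im}_u$.
* In $\mathrm{is}^s_u$, read $x_\ell$ for $x_u$. In $a_5$ of $\mathrm{im}_\ell$, read $f_{\min}$ for $f_{\max}$.
* In the second inverse projection for division, read $\oslash$ for $\boxdot$ and $\bar r^r_\ell$ for $\bar r^r_r$.
* In the optimality conditions, $X''$ ranges over the proper subintervals of $X'$.

### 5.2 Correctness and Optimality

**Theorem 3.** With amendments (A1)–(A4), all ten algorithms of [3] are correct, and the four direct ones are optimal.

*Proof.* Each algorithm ends by intersecting with the old interval and possibly taking a hull, so it returns a subinterval. For products and quotients, it handles a *group* of cells at once. In direct multiplication the group consists of all cells met. Otherwise it consists of those with a given sign of $z$, or of $x$ in the case of $\mathrm{id}^s$.

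The functions $\sigma$ and $\tau$ of [3] return the endpoints at which a product or quotient is least and greatest. So the lower bound is taken from a cell where the projected variable is negative, if the group has one. Dually, the upper bound is taken from a cell where it is positive, if the group has one.

*Direct projections.* Each entry of a direct table is the value of the operation, with NaN read as in (1). The mode selectors are those of Lemma 1(1). By (A3), the interval computed for a group is therefore $[\min L,\max H]$, taken over its cells. Correctness follows from Theorem 1. If no result is NaN, all these bounds are attained and the output is tight. If some result is NaN, optimality holds by Section 4.1.

*Arguments of the inverse tables.* The $\preccurlyeq$-lower bound of a cell is $\lambda$ if $A$ has the natural order, and $\mu$ if it has the reverse order. It depends on $(a,v_1)$ or on $(b,v_0)$, respectively. In both cases these are the endpoints at which the exact solution for $u$ is least, which are the ones passed to the lower table. Upper bounds are dual.

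Wherever the last line of (2) applies, the selectors of [3] give $\max S_a$ for $\lambda$ and $\min S_{b^+}$ for $\mu$. In the notation of [3], $x+\nabla_2^{\mathrm n-}(x)/2$ is $\theta_{\mathrm n}(x)$, and $x+\nabla_2^{\mathrm n+}(x)/2$ is $\theta_{\mathrm n}(x^+)$. By Theorem 2, it remains to see that no entry is tighter than (2) allows.

*Sums and differences.* In $\mathrm{ia}_\ell(a,v)$, the row $a=-\infty$ holds $\bot$, which is always valid. The rest of the column $v=-\infty$ holds unsat., and the rest of the column $v=+\infty$ holds $-f_{\max}=\operatorname{next}(\bot)$. These are the first three lines of (2).

The remaining entries of the row $a=+0$ are Proposition 1(2). All the others are Table 1 with $e=\theta-v$, by (A1), apart from three shortcuts that also give $\kappa$.

* If $v$ is a zero and $a$ is not, the entry is $a$. Indeed, adding a zero does not change a numerical value.
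* If $a-a^-=f_{\min}$, the threshold of $\downarrow$ may be used for the other modes. Indeed, an exact sum is a multiple of $f_{\min}$ and cannot fall strictly between $a^-$ and $a$.
* If $a=+\infty$ and $v\le0$, the entry is $+\infty$. Indeed, no finite $u$ then overflows upward.

The table $\mathrm{ia}_u$ is the mirror image and gives $\mu$; its row $b=-0$ comes from Proposition 1(2). With the amendments, the four subtraction tables satisfy
$$\mathrm{is}^f_{\ell/u}(x,z)=\mathrm{ia}_{\ell/u}(x,-z),\qquad \mathrm{is}^s_{\ell/u}(y,x)=-\mathrm{ia}_{u/\ell}(x,y).$$
They are therefore valid by (I2).

*Products and quotients.* Both the tables and the cells are invariant under changing the signs of two of the three variables. Here $\downarrow$ and $\uparrow$ are exchanged when $x$ changes sign, and lower and upper bounds are exchanged when $u$ does. So it suffices to consider the following halves of the lower tables.

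| $\mathrm{im}_\ell$ | $z=+0$ | $z\in\mathbb R_+$ | $z=+\infty$ |
|---|---|---|---|
| $x=-\infty$ | $-\infty$ | $-\infty$ | $-\infty$ |
| $x\in\mathbb R_-$ or $x=-0$ | $-f_{\max}$ | $*$ | $f_{\min}$ † |
| $x=+0$ | $+0$ | $+0$ | $+0$ |
| $x\in\mathbb R_+$ or $x=+\infty$ | unsat. | $*$ | $f_{\min}$ |

The table $\mathrm{id}^f_\ell$ is the same, with the entries of the first and last columns exchanged.

| $\mathrm{id}^s_\ell$ | $y=-\infty$ | $y\in\mathbb R_-$ | $y=-0$ | $y=+0$ | $y\in\mathbb R_+$ | $y=+\infty$ |
|---|---|---|---|---|---|---|
| $x=+0$ | $-\infty$ | $-\infty$ | $-\infty$ | $f_{\min}$ | $*$ | unsat. |
| $x\in\mathbb R_+$ | $-f_{\max}$ | $*$ | $+0$ † | $f_{\min}$ | $*$ | unsat. |
| $x=+\infty$ | $-f_{\max}$ | $*$ | $+0$ † | $+0$ | $*$ replaced by $+0$ | $+0$ |

Each of these consists of a block for negative $u$ followed by a block for positive $u$. In each block, the constant row holds the $\preccurlyeq$-least element of $A$, which is always valid. The other entries are the last three lines of (2), with $*$ for the last line, except that † stands where (2) says unsat.

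An entry of the negative block that is not marked † is $\preccurlyeq-0$, so it also bounds the positive cell. The positive block, which contains all unsat. entries, is consulted only if the group has no negative cell. At a †, the negative cell has no solution, so only the positive cell matters. The entry $+0$ is then valid. The entry $f_{\min}$ is consulted only if $z$ ranges over the single value $\top$ of the positive cell, where $\lambda=\operatorname{next}(\bot)=f_{\min}$.

The entries $*$ are Table 1, with one variation. For a zero result under $\mathrm n$, the condition is $|t|\le f_{\min}/2$, and [3] applies the factor 2 separately. This is valid in each of the three cases.

* *Factor:* $|u|\le f_{\min}/(2|v|)$. The product $2v$ is exact unless it overflows. If it does, both the true and the computed bound are zero.
* *Dividend:* $2|u|\le f_{\min}|v|\le f_{\max}$. Thus $2|u|\in\mathbb F$, and so $|u|\le[f_{\min}|v|]_\downarrow/2$.
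* *Divisor:* $|u|\ge2|v|/f_{\min}$. The quotient $|v|/f_{\min}$ is exact unless it exceeds $f_{\max}$. If it does, $|u|=\infty$.

In the last two cases, any rounding of the final halving or doubling preserves the inequality, because $|u|\in\mathbb F$. ∎

## 6 Discussion and Conclusion

The filtering theory of [3] reduces to the shape of a cell (Lemma 3) and to one rounding threshold for each pair of adjacent floating-point numbers (Lemma 2). Its twenty tables, once amended, come from formulas (1) and (2). Lemma 3(1) also says exactly when non-NaN operands produce a NaN, which is what a separate NaN flag needs.

Algorithms 1 and 2 can be implemented as they stand, with at most four cells and two bounds per cell. Algorithm 1 is sometimes more precise than the tables. For multiplication with $X=\mathbb F$, $Y=\{-\infty\}$ and $Z=[-1,+0]$, it returns $\{+\infty\}$, whereas the tables give $[-0,+\infty]$.

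Algorithm 2 is not optimal, because the two conditions that define $P$ and $Q$ may be met by different values of $v$. Closing that gap requires arithmetic arguments such as those of [1, 2, 4, 6]. Finally, the counterexamples of Section 5.1 concern the text of [3]; we make no claim about any implementation of it.
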